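# A short proof of the gradient-space bound for enclosing Bregman balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen approximate the smallest enclosing Bregman ball of a dataset by running the Euclidean algorithm of Bădoiu and Clarkson on the gradients of the data. Their main guarantee bounds the sum of the two divergences between the output and any data point by $(1+\varepsilon)^2r'^*/f$, where $r'^*$ is the optimal squared radius in gradient space and $f$ measures curvature. We give a short, self-contained proof, which includes the analysis of the Euclidean algorithm. The constant $f$ needs a correction, since the bound is false as printed. It must be the least eigenvalue of the Hessian, minimized over the functional averages of the data. For every divergence that Nock and Nielsen list, one may equivalently minimize over the convex hull, as they do.

## 1 Introduction

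Suppose that a finite dataset $\mathcal S$ is to be represented by one point, whose largest distortion to the data should be small. For the squared Euclidean distance, Bădoiu and Clarkson [2] approximate the best point by repeatedly stepping towards the farthest datum. We call their algorithm BC. For a Bregman divergence with generator $F$, Nock and Nielsen [11] run BC on the gradients of the data and map the result back. The guarantee for this algorithm, MBC, is their Lemma 3. Its proof has two tasks:

(1.) Bound the Euclidean error of BC in gradient space.

(2.) Convert this error into a bound on divergences.

Task (1.) is quoted in [11]. The usual analysis rests on a half-space lemma for the points on the optimal sphere [2, 3]. Martinetz, Madany Mamlouk and Mota [7] study BC through unnormalized sums of the selected points (see also [4]), as one does for the perceptron [12], and we borrow this device. Goodwin and Lewis [6] give an elementary analysis in geodesic spaces, but for other step sizes and for the best iterate rather than the last. Nielsen [10] treats enclosing Bregman balls through power distances, with an algorithm other than MBC.

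For task (2.), [11] estimates the distance from the output to a datum and combines it with the Cauchy–Schwarz inequality. Three steps of that argument are invalid:

- It applies the mean-value theorem, as an equality, to a vector-valued map.
- It bounds $\|H^{-1}\|$ by $1/\|H\|$.
- It places the intermediate point in the convex hull of $\mathcal S$, which need not contain the output.

The last two affect the statement: **Lemma 3 of [11] is false with its printed definition of $f$.** We know of no later proof or correction. The shortest repair by standard means that we know is the textbook gradient inequality for strongly convex functions [8, Section 2.1.3], together with the guarantee of [2].

We correct $f$ and prove the same inequality for the same algorithm. For (1.), we average two enclosing balls, so we need no half-space lemma, support points or case analysis. For (2.), we follow a segment in gradient space. The sum of the divergences then *equals* a quadratic form in the error of BC, and one eigenvalue bound finishes the proof. The Cauchy–Schwarz step and the estimate of distances in the data space both disappear.

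The ingredients are classical. The averaging step is the usual argument for quadratic growth at a minimizer. The integral form of the identity used for (2.) is known in information geometry [1, Theorem 3.2]; see also [9, Proposition 6] and [5, Lemmas 2.1 and 2.2]. Our contribution is the resulting short proof, the corrected statement and the counterexamples. No result of the cited papers is assumed.

Section 2 gives definitions and Section 3 the proof. Section 4 shows that the corrections are necessary, and Section 5 concludes.

## 2 Definitions

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\mathrm{co}$ is the convex hull, and $\lambda_{\min}$ is the least eigenvalue. Let $F$ be strictly convex and $C^2$ on an open convex set $\mathcal X\subseteq\mathbb R^d$, with gradient $\nabla_F$ and Hessian $H_F$. Its Bregman divergence is
$$D_F(\mathbf x',\mathbf x)=F(\mathbf x')-F(\mathbf x)-\langle \mathbf x'-\mathbf x,\nabla_F(\mathbf x)\rangle .$$
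When the two orders are added, the values of $F$ cancel:
$$D_F(\mathbf s,\mathbf c)+D_F(\mathbf c,\mathbf s)=\langle \nabla_F(\mathbf s)-\nabla_F(\mathbf c),\,\mathbf s-\mathbf c\rangle. \tag{1}$$

Let $\mathcal S\subset\mathcal X$ be finite and nonempty, and put $\mathcal S'=\nabla_F(\mathcal S)$. The optimal squared radius in gradient space is
$$r'^*=\min_{\mathbf z\in\mathbb R^d}\ \max_{\mathbf q\in\mathcal S'}\|\mathbf q-\mathbf z\|^2 ,$$
and $\mathbf g^*$ denotes a minimizer.

Strict convexity makes $\nabla_F$ injective. As in [11], its inverse is taken to be defined on all convex combinations of $\mathcal S'$. The resulting points are the *functional averages* of the data:
$$\mathcal M=\nabla_F^{-1}(\mathrm{co}(\mathcal S')).$$
We also keep the hypothesis of [11] that $H_F$ is nonsingular, hence positive definite, though we need it only on $\mathcal M$. By the inverse function theorem, $\nabla_F^{-1}$ is then $C^1$ near $\mathrm{co}(\mathcal S')$, with derivative $H_F(\mathbf x)^{-1}$ at $\nabla_F(\mathbf x)$. In particular $\mathcal M$ is compact, and we set
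$$f=\min_{\mathbf x\in\mathcal M}\lambda_{\min}(H_F(\mathbf x))>0. \tag{2}$$
This replaces the constant printed in [11], which is the minimum of the norm of $H_F$ over $\mathrm{co}(\mathcal S)$.

**Algorithm 1:** MBC$(\mathcal S,T)$

> Choose any $\mathbf g_1\in\mathcal S'$.
>
> For $t=1,\dots,T-1$: take a point $\mathbf p\in\mathcal S'$ farthest from $\mathbf g_t$, and set $\mathbf g_{t+1}=(t\,\mathbf g_t+\mathbf p)/(t+1)$.
>
> Set $\mathbf g=\mathbf g_T$ and return $\mathbf c=\nabla_F^{-1}(\mathbf g)$.

The first two lines are BC run on $\mathcal S'$. All its iterates lie in $\mathrm{co}(\mathcal S')$.

## 3 Analyzing MBC

### 3.1 The approximation bound

We first reprove the guarantee of Bădoiu and Clarkson, with their constant.

**Lemma 1.** $\|\mathbf g_T-\mathbf g^*\|^2\le r'^*/T$.

*Proof.* Translate $\mathcal S'$ so that $\mathbf g^*=\mathbf 0$, and let $\mathbf p$ be the point chosen at step $t$. Every $\mathbf q\in\mathcal S'$ satisfies
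$$\|\mathbf q\|^2\le r'^*\qquad\text{and}\qquad \|\mathbf q\|^2-2\langle\mathbf q,\mathbf g_t\rangle\le r'^*-2\langle\mathbf p,\mathbf g_t\rangle,$$
the second by expanding $\|\mathbf q-\mathbf g_t\|^2\le\|\mathbf p-\mathbf g_t\|^2$. Averaging them with weights $1-\tau$ and $\tau\in(0,1)$ gives
$$\|\mathbf q-\tau\mathbf g_t\|^2\le r'^*-2\tau\langle\mathbf p,\mathbf g_t\rangle+\tau^2\|\mathbf g_t\|^2 .$$
Hence $\langle\mathbf p,\mathbf g_t\rangle\le0$, or else a small $\tau$ would contradict the minimality of $r'^*$. Therefore
$$\|(t+1)\mathbf g_{t+1}\|^2=\|t\mathbf g_t+\mathbf p\|^2\le\|t\mathbf g_t\|^2+r'^* .$$
Since $\|\mathbf g_1\|^2\le r'^*$, we get $\|T\mathbf g_T\|^2\le Tr'^*$. $\square$

Call $\varepsilon\ge0$ an *error parameter* of the run if
$$\|\mathbf q-\mathbf g\|\le(1+\varepsilon)\sqrt{r'^*}\qquad\text{for all }\mathbf q\in\mathcal S'. \tag{3}$$
This is the property of BC that [11] quotes in its proof. By Lemma 1 and the triangle inequality, it holds whenever $\varepsilon\ge1/\sqrt T$.

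**Theorem 1** (Lemma 3 of [11], with $f$ corrected). *Let $\varepsilon$ be any error parameter, for instance $1/\sqrt T$. For every $\mathbf s\in\mathcal S$, the output $\mathbf c$ of MBC satisfies*
$$D_F(\mathbf s,\mathbf c)+D_F(\mathbf c,\mathbf s)\le(1+\varepsilon)^2\,r'^*/f. \tag{4}$$

*Proof.* Put $\mathbf y=\nabla_F(\mathbf s)-\mathbf g$. The path $\mathbf x(\theta)=\nabla_F^{-1}(\mathbf g+\theta\mathbf y)$, $0\le\theta\le1$, runs from $\mathbf c$ to $\mathbf s$ inside $\mathcal M$. By (1) and the mean-value theorem for the real function $\langle\mathbf y,\mathbf x(\theta)\rangle$, there is $\theta\in(0,1)$ with
$$D_F(\mathbf s,\mathbf c)+D_F(\mathbf c,\mathbf s)=\langle\mathbf y,\mathbf x(1)-\mathbf x(0)\rangle=\langle\mathbf y,H_F(\mathbf x(\theta))^{-1}\mathbf y\rangle\le\|\mathbf y\|^2/f .$$
Now apply (3). $\square$

This completes the proof of the main result. For $F(\mathbf x)=\|\mathbf x\|^2$ we have $f=2$, the value that [11] itself uses in this case, and (4) becomes the Euclidean bound of [2]. The rest of the paper compares (2) with the printed constant.

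### 3.2 Minimizing over the convex hull

For the usual divergences, replacing $\mathrm{co}(\mathcal S)$ by $\mathcal M$ changes nothing.

**Lemma 2.** *If $F$ is quadratic, or $F(\mathbf x)=\sum_jF_j(x_j)$ on a product of intervals, then $f=\min_{\mathbf x\in\mathrm{co}(\mathcal S)}\lambda_{\min}(H_F(\mathbf x))$.*

*Proof.* In the first case $H_F$ is constant. In the second, $\lambda_{\min}(H_F(\mathbf x))=\min_jF_j''(x_j)$, whose minimum over a set depends only on the coordinate projections of that set. Each $F_j'$ is continuous and strictly increasing, so $\mathcal M$ and $\mathrm{co}(\mathcal S)$ have the same $j$-th projection, namely $[\min_{\mathbf s\in\mathcal S}s_j,\max_{\mathbf s\in\mathcal S}s_j]$. $\square$

Lemma 2 covers all five families listed in [11]. Table 1 gives their constants.

| Divergence | $F(\mathbf x)$ | $f$ |
|---|---|---|
| $L_2^2$ | $\sum_jx_j^2$ | $2$ |
| I/KL | $\sum_j(x_j\log x_j-x_j)$ | $1/s_{\max}$ |
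| Itakura–Saito | $-\sum_j\log x_j$ | $1/s_{\max}^2$ |
| Mahalanobis | $\mathbf x^TA\mathbf x$ | $2\lambda_{\min}(A)$ |
| Power $p\ge2$, positive data | $\frac1p\sum_jx_j^p$ | $(p-1)s_{\min}^{p-2}$ |

**Table 1.** Values of $f$. Here $s_{\min}$ and $s_{\max}$ are the least and greatest coordinates occurring in $\mathcal S$.

For a general $F$, the convex hull can still be used if it contains the output, or if the output is projected onto it. Both facts are the case $\mathcal K=\mathrm{co}(\mathcal S)$ of the next lemma, a constrained form of the textbook argument [8].

**Lemma 3.** *Let $\mathcal K$ be compact and convex, with $\mathcal S\subseteq\mathcal K\subset\mathcal X$ and $f_{\mathcal K}=\min_{\mathcal K}\lambda_{\min}(H_F)>0$. Let $\mathbf c_{\mathcal K}$ minimize $F-\langle\mathbf g,\cdot\rangle$ over $\mathcal K$. Then (4) holds with $\mathbf c_{\mathcal K},f_{\mathcal K}$ in place of $\mathbf c,f$. If $\mathbf c\in\mathcal K$, then $\mathbf c_{\mathcal K}=\mathbf c$.*

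*Proof.* Put $\mathbf v=\mathbf s-\mathbf c_{\mathcal K}$ and $\mathbf y=\nabla_F(\mathbf s)-\mathbf g$. The scalar mean-value theorem and the optimality condition $\langle\nabla_F(\mathbf c_{\mathcal K})-\mathbf g,\mathbf v\rangle\ge0$ give the first two inequalities in
$$f_{\mathcal K}\|\mathbf v\|^2\le\langle\nabla_F(\mathbf s)-\nabla_F(\mathbf c_{\mathcal K}),\mathbf v\rangle\le\langle\mathbf y,\mathbf v\rangle\le\|\mathbf y\|\,\|\mathbf v\| .$$
Thus $\|\mathbf v\|\le\|\mathbf y\|/f_{\mathcal K}$, and the second expression is at most $\|\mathbf y\|^2/f_{\mathcal K}$. Apply (1) and (3). The last claim holds because $\mathbf c$ is the unique minimizer of $F-\langle\mathbf g,\cdot\rangle$ over $\mathcal X$. $\square$

## 4 Counterexamples

### 4.1 The norm cannot replace the least eigenvalue

Take the Mahalanobis generator $F(\mathbf x)=(x_1^2+ax_2^2)/2$ with $a\ge1$, and $\mathcal S=\{(1,0),(-1,0)\}$. Then $\mathcal S'=\mathcal S$, $r'^*=1$ and $\mathbf c=(c_1,0)$. The left side of (4) is $(s_1-c_1)^2$, which is at least $1$ for one of the two data points.

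The spectral and Frobenius norms of $H_F$ are both at least $a$. The bound printed in [11] is therefore at most $(1+\varepsilon)^2/a$, and it fails once $a>(1+\varepsilon)^2$.

Definition (2) gives $f=1$, and the example shows that Theorem 1 is sharp. Equality is attained for $T=1$ with $\varepsilon=1$, and for $T=2$ with $\varepsilon=0$.

### 4.2 The convex hull cannot replace $\mathcal M$ in general

For $n\ge2$, let $E(\mathbf x)=\exp((x_1^2+x_2)/n^2)$ and
$$F(\mathbf x)=\tfrac12x_1^2+e^{-x_2}+n^2E(\mathbf x),\qquad \mathcal S=\{(n,0),\,(-n,0),\,(0,-\log n)\}.$$
Since $E$ is convex, $H_F\succeq\mathrm{diag}(1,e^{-x_2})$. As $x_2\le0$ on $\mathrm{co}(\mathcal S)$, we have $\lambda_{\min}(H_F)\ge1$ there. The function $F$ is strictly convex and grows superlinearly, so its gradient
$$\nabla_F(\mathbf x)=\big(x_1(1+2E(\mathbf x)),\ E(\mathbf x)-e^{-x_2}\big)$$
is a bijection of $\mathbb R^2$.

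The gradients of the data are $(\pm(1+2e)n,\ e-1)$ and $(0,\delta-n)$, with $0<\delta<1$. The third is at distance between $n$ and $n+2$ from the midpoint of the first two, so it lies in the ball having them as a diameter. Hence
$$\mathbf g^*=(0,e-1),\qquad r'^*=(1+2e)^2n^2<42n^2 .$$

The point $\mathbf z=\nabla_F^{-1}(\mathbf g^*)$ has $z_1=0$ and $\exp(z_2/n^2)>e-1>\sqrt e$, so $z_2>n^2/2$. For $\mathbf s=(0,-\log n)$, identity (1) gives
$$D_F(\mathbf s,\mathbf z)+D_F(\mathbf z,\mathbf s)>\frac{n^3}{2}>\frac{n}{84}\,r'^* .$$

By Lemma 1, the output $\mathbf c$ tends to $\mathbf z$ as $T\to\infty$, from any starting point. The same inequality thus holds for $\mathbf c$ when $T$ is large. So if the least eigenvalue is minimized only over $\mathrm{co}(\mathcal S)$, bound (4) can fail by an arbitrarily large factor.

## 5 Conclusion

The guarantee for MBC follows from two facts. Seen from the optimal center, the current iterate and its farthest point have a nonpositive inner product. Along a segment in gradient space, the sum of the two divergences is a value of the inverse Hessian form. Together they give the bound $(1+\varepsilon)^2r'^*/f$ with $f$ as in (2), and neither of the two corrections to $f$ can be dropped in general. We make no claim about BBC, the second algorithm of [11], for which that paper states no approximation theorem.
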